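\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbb W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diam}{diam}

\title{Error Analysis of Generalized Langevin Equations with Arbitrary Friction, Nonconvex Potentials and Strong Memory}
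\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how an error in the memory kernel of a generalized Langevin equation with white noise propagates to its trajectories. Lang and Lu bounded this error uniformly in time for a strongly convex potential, large friction and small kernels, and left the underdamped regime open. For nondegenerate noise and dissipative kernels with sufficient algebraic decay, we remove all three restrictions. The kernels may be matrix-valued and need not be translation invariant. For each finite $p$ we obtain one coupling of the two trajectories whose $L^p$ error is at most linear, at all times, in an unweighted $L^1$ norm of the kernel error. The initial discrepancy is forgotten at the decay rate of the kernel. Examples show that both orders are optimal and that synchronized noise cannot give the result. The proof combines a Volterra comparison theorem without a smallness condition, a maximal coupling on long time blocks, and a transport argument that turns rare large discrepancies into small ones.
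\end{abstract}

\tableofcontents

\section{Introduction}

A particle in a slowly relaxing medium feels a friction that depends on its past velocities. The generalized Langevin equation (GLE) with white noise models this by
\begin{equation}\label{second}
dX_t=V_t\,dt,\qquad dV_t=-\big(\gamma V_t+\nabla U(X_t)+(KV)(t)\big)dt+\sigma\,dB_t,
\end{equation}
where $(KV)(t)=\int_0^tK(t,s)V_s\,ds$. Here $\gamma>0$ is the friction, $K(t,s)$ and $\sigma$ are $d\times d$ matrices, and $B$ is a Brownian motion in $\R^d$. Without a potential, the velocity solves the first-order equation
\begin{equation}\label{first}
dV_t=-\big(\gamma V_t+(KV)(t)\big)dt+\sigma\,dB_t .
\end{equation}
In applications the kernel is fitted to data or truncated, so one simulates with another kernel $\tilde K$. We write $Z=(X,V)$ and $\tilde Z$ for the two solutions, $B$ and $\tilde B$ for their noises, and $\delta K=K-\tilde K$.

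Lang and Lu \cite{LL} measure kernels against a decaying function $h$, through the norm
\[
\nn{K}_h^2=\sup_{t\ge0}\int_0^t\frac{\|K(t,s)\|^2}{h(t-s)}\,ds .
\]
For synchronized noise, $B=\tilde B$, their main theorem states that
\begin{equation}\label{LLbound}
\E|Z_t-\tilde Z_t|^2\le C\Big(\big(\E|Z_0-\tilde Z_0|^2+\nn{\delta K}_h^2\big)h(t)+\nn{\delta K}_h^2\Tr(\sigma\sigma^\top)\Big).
\end{equation}
It assumes that $U(x)=\frac12x\cdot Rx+G(x)$, where $R\ge\kappa_0>0$ and $G$ is convex with $L_G$-Lipschitz gradient. For subexponential $h$, its other hypotheses imply
\begin{equation}\label{LLhyp}
L_G\le\tfrac34\gamma^2,\qquad
\|h\|_1^{1/2}\max\big(\nn K_h,\nn{\tilde K}_h\big)<\tfrac1{\sqrt2}\min\Big(\frac\gamma8,\frac{\kappa_0}{2\gamma}\Big).
\end{equation}
Thus the potential has one well, the friction is large, and the memory is a small correction to the friction. The extension to small friction is posed as an open problem in \cite[Sections 4 and 6]{LL}.

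\subsection{Main contributions}

We allow any friction and any number of wells. In place of small memory, we ask that friction and memory together dissipate energy. Some condition of this kind is needed, since a large negative kernel makes even the linear equation unstable.

\begin{theorem}[Informal main result]
Let $\gamma>0$, let $\sigma$ be invertible, and let $U$ be quadratically confining with Lipschitz gradient. Let $K,\tilde K$ be dissipative kernels with finite $\nn{\cdot}_h$ norms, where $h$ is nonincreasing, subexponential and has a finite first moment. For every $p<\infty$ and all initial points $z,\tilde z$ in a given ball, the two solutions of \eqref{second} can be coupled so that
\[
\big(\E|Z_t-\tilde Z_t|^p\big)^{1/p}\le C\Big(\sqrt{h(t)}\,|z-\tilde z|+\sup_{t'\ge0}\int_0^{t'}\|\delta K(t',s)\|\,ds\Big)\qquad\text{for all }t\ge0 .
\]
If the kernels have a suitable pointwise bound $k(t-s)$, then $\sqrt h$ can be replaced by $k$.
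\end{theorem}

Theorem \ref{main} is the precise statement. For kernels of size $(1+t-s)^{-\beta}$ it applies at any amplitude when $\beta>3/2$, and when $\beta>1$ if their derivative in $s$ decays one power faster. The mean-square transient is then $t^{-2\beta}$, which is optimal, whereas \eqref{LLbound} does not reach $t^{1-2\beta}$. We also show that \eqref{LLbound} itself, with synchronized and possibly degenerate noise, holds under hypotheses weaker than those of \cite{LL} (Theorems \ref{thmfirst} and \ref{thmsync}).

Theorem \ref{main} has the following limits. Its constant is not dimension-free and carries a Gaussian weight in the initial data, with an arbitrarily small exponent. Its coupling need not be adapted. For rough kernels with $\int t\,h(t)\,dt=\infty$, we still treat all frictions and nonconvex potentials, but only for small kernels and on time windows of fixed length. Finally, we consider only nonincreasing subexponential $h$, and do not pursue the exponential rates in \cite{LL}.

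\subsection{Related works}

\paragraph{Error analysis}
The closest work is \cite{LL}, from which we take the models, the norm $\nn\cdot_h$ and the use of Volterra comparison. Prony series kernels are studied in \cite{DS}. Hamaguchi \cite{Ham} proves ergodicity and weak approximation of stationary laws for stochastic Volterra equations with exponentially decaying kernels. For elliptic Markov diffusions with different drifts, the sticky coupling of Eberle and Zimmer \cite{EZ} has a disagreement probability that is linear in the drift error, uniformly in time. Proposition \ref{block} is an analogue for kinetic equations with memory.

\paragraph{Coupling for equations with memory}
Comparing the futures of two pasts by Girsanov's theorem is a known method \cite{EMS,Hai}; see \cite{HMN} for the GLE. Maximal couplings of chains with infinite memory appear in \cite{BFG,Tru}. Our long blocks follow Johansson, \"Oberg and Pollicott \cite{JOP}, and the first-moment condition on $h$ corresponds to the square summability condition of \cite{JO}. We also use the weighted norm of Hairer and Mattingly \cite{HM}, conditional disagreement probabilities in the style of Marton \cite{Mar}, and the Gaussian rotation of Maurey and Pisier \cite{Pis}.

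\paragraph{Langevin equations}
Without memory, convergence rates are obtained by coupling in \cite{EGZ,Sch} and by analytic methods in \cite{CLW}. Contraction in $L^p$ Wasserstein distance without global dissipativity is studied in \cite{Mon,UFI}. These results concern Markov processes. Our energy is the classical one of \cite{MSH}.

\paragraph{Positioning}
We know of no earlier bound of the form \eqref{LLbound} for the nonlinear equation \eqref{second} with two-time kernels at small friction or with several wells. In this setting there need not be any stationary law, and the proof uses none.

\paragraph{Notations}
We write $(f*g)(t)=\int_0^tf(t-s)g(s)\,ds$, and similarly for measures. For a random variable, $\|\cdot\|_p$ is its $L^p$ norm. We set
\[
\delta=\sup_{t\ge0}\int_0^t\|\delta K(t,s)\|\,ds\le\|h\|_1^{1/2}\nn{\delta K}_h,\qquad
\bar h(t)=\int_t^\infty h,\qquad A(\tau)=\int_0^\tau\bar h .
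\]
Note that $A(\tau)=o(\tau)$ and $A(\infty)=\int_0^\infty t\,h(t)\,dt$. Constants $C$ depend on the parameters in the hypotheses, but not on time, on the initial points $z,\tilde z$, or on the particular kernels. The noise is additive, so we solve the equations pathwise for every continuous $B$.

\paragraph{Outline}
Section \ref{secpre} proves the comparison theorem. Sections \ref{secfirst} and \ref{secsecond} treat \eqref{first} and \eqref{second}. Section \ref{secex} gives examples and lower bounds.

\section{Preliminary on Volterra inequalities and dissipative kernels}\label{secpre}

A \emph{weight} is a positive, continuous, nonincreasing, integrable function $h$ on $[0,\infty)$ such that $h(t-1)/h(t)\to1$ and $(h*h)(t)/h(t)\to2\|h\|_1$ as $t\to\infty$. These are the nonincreasing subexponential functions of \cite{AR,LL}. An example is $(1+t)^{-\nu}$ with $\nu>1$. The definition gives, for integers $l\ge0$, for $0\le s\le t$ and for every $\eta>0$,
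\begin{equation}\label{weight}
h*h\le Ch,\qquad \sum_{i=0}^lh(l-i)h(i)\le Ch(l),\qquad h\le C\bar h,\qquad h(t-s)\le C_\eta e^{\eta s}h(t).
\end{equation}
If $\nn K_h\le M$ and $N=M\|h\|_1^{1/2}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{schur}
|Kv|^2\le M^2\,h*|v|^2,\qquad \|Kv\|_{L^2(0,t)}\le N\|v\|_{L^2(0,t)},\qquad\int_0^t\|K(t,s)\|\,ds\le N .
\end{equation}

The next theorem uses the sign of the memory term after integration in time, and so needs no smallness. Its hypothesis is an integral quadratic constraint in the sense of \cite{MR}. The proof adapts the exponential weighting method of feedback theory \cite{DV}.

\begin{theorem}[Volterra comparison]\label{comp}
Let $h$ be a weight and $\nn K_h\le M$. Let $Q$ be a quadratic form on $\R^{2d}$ such that $\int_0^tQ(v,Kv)\,ds\ge0$ for all $t$ and all continuous $v$. Let $\cE$ be locally absolutely continuous, $v$ continuous with $|v|^2\le C\cE$, and $f\ge0$ locally bounded. If
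\[
\cE'\le-\lambda\cE-Q(v,Kv)+f\quad\text{a.e.}
\]
for some $\lambda>0$, then $\cE\le C(\cE(0)h+h*f)$.
\end{theorem}

\subsection{A renewal estimate}

We need the classical Kesten bound (see \cite{CNW,AR}) in a form that allows atoms.

\begin{lemma}\label{renewal}
Let $h$ be a weight. Let $g$ be a positive measure on $[0,\infty)$ of mass at most $\rho<1$, with $g([t,t+1])\le C_0h(t)$ for all $t$. If $y\ge0$ is locally bounded and $y\le g*y+b_1h+h*f+b_2$, where $b_1,b_2,f\ge0$, then $y\le C(b_1h+h*f+b_2)$.
\end{lemma}

\begin{proof}
Let $\ell\ge1$ be an integer, $t_*\ge2\ell$ and $w=\min(h,h(t_*))$. For $t\le t_*$ we have $(g*w)(t)\le\rho w(t)$. For $t>t_*$, splitting the integral at $\ell$ and $t-\ell$ gives
\[
(g*w)(t)\le\rho\,h(t-\ell)+CC_0\int_{\ell-1}^{t-\ell+1}h(s)h(t-s)\,ds+C_0\ell\,h(t_*)h(t-\ell).
\]
The integral divided by $h(t)$ tends to $2\bar h(\ell-1)$. Taking first $\ell$ and then $t_*$ large, we get $g*w\le\frac{1+\rho}2w$ everywhere. Since $w$ and $h$ are comparable, $\sum_{n\ge0}g^{*n}*h\le Ch$. Now iterate the inequality for $y$. The remainder $(g^{*n}*y)(t)\le\rho^n\sup_{[0,t]}y$ tends to zero.
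\end{proof}

\subsection{Proof of Theorem \ref{comp}}

Let $0<\varepsilon\le\lambda/4$. Put $e(t)=e^{-2\varepsilon t}$, $h_\varepsilon(t)=(1-e^{-\varepsilon t})^2h(t)$ and
\[
r(t)=\int_0^tK(t,s)\big(1-e^{-\varepsilon(t-s)}\big)v(s)\,ds,\qquad\text{so that}\quad|r|^2\le M^2h_\varepsilon*|v|^2 .
\]
The hypothesis on $Q$, applied to $s\mapsto e^{-\varepsilon(t-s)}v(s)$, says that $e*Q(v,Kv-r)\ge0$. For $0<\eta\le1$,
\[
Q(v,Kv-r)-Q(v,Kv)\le C\eta\big(|v|^2+|Kv|^2\big)+C\eta^{-1}|r|^2 .
\]
Hence $y=e*\cE$ satisfies $-e*Q(v,Kv)\le C_1\eta y+C_1(\eta h+\eta^{-1}h_\varepsilon)*y$, with $C_1$ independent of $\eta$ and $\varepsilon$. Since $\|h_\varepsilon\|_1\to0$ as $\varepsilon\to0$, we can choose $\eta$ and then $\varepsilon$ so that $C_1\eta\le\lambda/4$ and $g=\frac{4C_1}\lambda(\eta h+\eta^{-1}h_\varepsilon)$ has integral at most $1/2$. Convolving the differential inequality with $e$ gives
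\[
\cE+\tfrac\lambda4y\le\cE(0)e+e*f+\tfrac\lambda4\,g*y .
\]
Both $e$ and $g$ are at most $Ch$. Dropping $\cE$ on the left, Lemma \ref{renewal} gives $y\le C(\cE(0)h+h*f)$. Inserting this on the right proves the theorem.\qed

\section{Error analysis for first-order equations}\label{secfirst}

The following assumption is in force from now on.

\begin{assumption}\label{asK}
There are a weight $h$ and constants $M<\infty$ and $\gamma_0\in(0,\gamma]$ such that $\nn K_h\le M$ and
\[
\int_0^tv\cdot(\gamma v+Kv)\,ds\ge\gamma_0\int_0^t|v|^2ds\qquad\text{for all $t$ and all continuous $v$.}
\]
The same holds for $\tilde K$.
\end{assumption}

Such kernels form a convex set. A kernel of positive type with finite norm qualifies with $\gamma_0=\gamma$, whatever its size. Any kernel with $N<\gamma$ qualifies with $\gamma_0=\gamma-N$, and this covers the smallness conditions of \cite{LL}. Theorem \ref{comp} applies to all nonnegative combinations of
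\[
Q_0(v,w)=(\gamma-\gamma_0)|v|^2+v\cdot w,\qquad Q_1(v,w)=N^2|v|^2-|w|^2 .
\]
Let $Y$ solve $dY=-\gamma Y\,dt+\sigma\,dB$ with $Y_0=0$. Then $\E|Y_t|^2\le\Tr(\sigma\sigma^\top)/(2\gamma)$.

\begin{theorem}\label{thmfirst}
For any $\sigma$, the solutions of \eqref{first} with kernels $K,\tilde K$ and the same noise satisfy
\[
\E|V_t-\tilde V_t|^2\le C\Big(\big(\E|V_0-\tilde V_0|^2+\nn{\delta K}_h^2\E|V_0|^2\big)h(t)+\nn{\delta K}_h^2\Tr(\sigma\sigma^\top)\Big).
\]
\end{theorem}

\begin{proof}
If $v'=-\gamma v-Kv-g$, then $\cE=|v|^2/2$ satisfies $\cE'\le-\gamma_0\cE-Q_0(v,Kv)+|g|^2/(2\gamma_0)$. Theorem \ref{comp} gives $|v|^2\le C(|v_0|^2h+h*|g|^2)$. The choice $v=V-Y$, $g=KY$ yields $\E|V_t|^2\le C(h(t)\E|V_0|^2+\Tr(\sigma\sigma^\top))$. Now apply the same bound with the kernel $\tilde K$ to $v=V-\tilde V$ and $g=\delta K\,V$, and use \eqref{schur} and \eqref{weight}.
\end{proof}

\section{Error analysis for second-order equations}\label{secsecond}

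\begin{assumption}\label{asU}
The gradient $\nabla U$ is $L$-Lipschitz, and $x\cdot\nabla U(x)\ge\kappa|x|^2-\kappa'$ for some $\kappa>0$ and $\kappa'\ge0$.
\end{assumption}

After a translation, which only changes the constants, we assume that $U(0)=\min U=0$. We begin with a pathwise bound that holds at every friction.

\begin{proposition}\label{apriori}
Under Assumptions \ref{asK} and \ref{asU}, the solution of \eqref{second} satisfies
\[
|Z_t|^2\le C\big(\kappa'+h(t)|Z_0|^2+|Y_t|^2+(h*|Y|^2)(t)\big).
\]
\end{proposition}

\begin{proof}
Put $x=X$ and $v=V-Y$, so that $x'=v+Y$ and $v'=-\gamma v-\nabla U(x)-Kv-KY$. For $0<\varepsilon\le\gamma/2$, the energy $\cE=U(x)+\frac12|v|^2+\varepsilon(x\cdot v+\frac\gamma2|x|^2)$ is comparable to $|x|^2+|v|^2$, and
\[
\cE'\le-(\gamma-\varepsilon)|v|^2-v\cdot Kv-\varepsilon x\cdot\nabla U(x)-\varepsilon x\cdot Kv+C(|x|+|v|)(|Y|+|KY|).
\]
Since $-x\cdot Kv\le\frac\kappa2|x|^2+\frac1{2\kappa}|Kv|^2$, the first four terms are at most
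\[
-\Big(\gamma_0-\varepsilon-\frac{\varepsilon N^2}{2\kappa}\Big)|v|^2-\frac{\varepsilon\kappa}2|x|^2+\varepsilon\kappa'-\Big(Q_0+\frac\varepsilon{2\kappa}Q_1\Big)(v,Kv).
\]
For small $\varepsilon$, Theorem \ref{comp} therefore applies with $f=C(\kappa'+|Y|^2+h*|Y|^2)$.
\end{proof}

\begin{theorem}[Synchronized noise]\label{thmsync}
Let $U=\frac12x\cdot Rx+G$ be as in the introduction, and suppose that $\gamma_0^2>L_G(1+N^2/(4\kappa_0))$. Then \eqref{LLbound} holds for $B=\tilde B$ and any $\sigma$, with a constant that also depends on $\E|Z_0|^2$.
\end{theorem}

Under \eqref{LLhyp} we can take $\gamma_0\ge0.9\gamma$ and $N^2\le\kappa_0/32$, so the hypothesis holds.

\begin{proof}
Choose $\kappa_1\in(0,\kappa_0)$ such that $J=1+N^2/(4\kappa_1)$ satisfies $\gamma_0^2>L_GJ$, and put $\varepsilon=\gamma_0/(2J)$. Let $(x,v)=Z-\tilde Z$ and $g=\nabla G(X)-\nabla G(\tilde X)$. The energy $\cE=\frac12x\cdot Rx+\frac12|v|^2+\varepsilon(x\cdot v+\frac\gamma2|x|^2)$ satisfies
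\[
\cE'=-(\gamma-\varepsilon)|v|^2-\varepsilon x\cdot Rx-(v+\varepsilon x)\cdot(g+\tilde Kv+\delta K\,V).
\]
As in \cite{Sch,LL} we use co-coercivity, $|g|^2\le L_G\,x\cdot g$, which gives $-(v+\varepsilon x)\cdot g\le L_G|v|^2/(4\varepsilon)$. Together with $-x\cdot\tilde Kv\le\kappa_1|x|^2+|\tilde Kv|^2/(4\kappa_1)$, this yields
\[
\cE'\le-\frac{\gamma_0^2-L_GJ}{2\gamma_0}|v|^2-\varepsilon(\kappa_0-\kappa_1)|x|^2-\Big(Q_0+\frac\varepsilon{4\kappa_1}Q_1\Big)(v,\tilde Kv)+|v+\varepsilon x|\,|\delta K\,V| .
\]
Apply Theorem \ref{comp} with $f=C|\delta K\,V|^2$. Then bound $\E f$ by \eqref{schur} and Proposition \ref{apriori}, where now $\kappa'=0$.
\end{proof}

We turn to the main theorem. Its decay rate $\varrho$ is $\sqrt h$ in general. One may take $\varrho=k$ instead whenever $k$ is a weight with
\begin{equation}\label{env}
\|K(t,s)\|,\ \|\tilde K(t,s)\|\le k(t-s),\qquad\int_0^\infty k^2/h\le M^2 .
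\end{equation}

\begin{theorem}\label{main}
Let Assumptions \ref{asK} and \ref{asU} hold, let $\sigma$ be invertible, and fix $p\in[2,\infty)$ and $a>0$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $\int_0^\infty t\,h(t)\,dt<\infty$.
\item[(b)] \eqref{env} holds and $\varrho=k$. Both kernels are absolutely continuous in $s$, with $\|\partial_sK\|,\|\partial_s\tilde K\|\le k(t-s)/(1+t-s)$.
\item[(c)] $M\le M_*$, where $M_*>0$ depends only on the other parameters.
\end{enumerate}
Let $\cJ=[0,\infty)$ in cases (a) and (b), and let $\cJ\subset[0,\infty)$ be any interval of length one in case (c). For $z,\tilde z\in\R^{2d}$ put
\[
\Delta(t)=e^{a(|z|^2+|\tilde z|^2)}\big(\varrho(t)|z-\tilde z|+\delta\big).
\]
Then the solutions of \eqref{second} with data $(K,z)$ and $(\tilde K,\tilde z)$ can be coupled so that
\begin{equation}\label{mainbound}
\|Z_t-\tilde Z_t\|_p\le C\Delta(t)\qquad\text{for all }t\in\cJ,
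\end{equation}
with $C$ independent of $\cJ$. Moreover, $d_{\rm TV}(\Law Z_t,\Law\tilde Z_t)\le C\Delta(t)$ for all $t\ge1$.
\end{theorem}

\begin{cor}
In the setting of Theorem \ref{main}, let $Z_0,\tilde Z_0$ be random and bounded by $R_0$. Then there is a coupling with
\[
\E|Z_t-\tilde Z_t|^2\le C_{R_0}\big(\varrho(t)^2\,\E|Z_0-\tilde Z_0|^2+\delta^2\big),\qquad t\in\cJ .
\]
In all three cases, the right side bounds the squared Wasserstein distance $W_2^2(\Law Z_t,\Law\tilde Z_t)$ for every $t\ge0$.
\end{cor}

\begin{proof}
The couplings satisfying \eqref{mainbound} form a nonempty weakly compact set, whose graph over $(z,\tilde z)$ is closed. Choose one measurably and integrate.
\end{proof}

The proof of Theorem \ref{main} has two stages. We first build a coupling in which the paths agree exactly at time $t$, except with probability $O(\Delta(t))$. This alone would give an $L^p$ error of order $\Delta^{1/p}$. We then use it to bound the change of $\E F(Z)$ by the gradient of $F$, and obtain \eqref{mainbound} by duality.

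We treat (a) and (c) first and give the changes for (b) at the end. In case (c) we assume $M\le1$ and compute all constants with $1$ in place of $M$.

\subsection{Histories and their futures}

Put $\xi_0=|z|^2$ and $\xi_i=\sup_{i-1\le s\le i}|B_s-B_{i-1}|^2$ for $i\ge1$.

\begin{lemma}\label{path}
Let $l\ge0$ be an integer, $S\ge0$ and $c'\ge1$. Suppose that $\xi_{l-n}+\dots+\xi_l\le S+c'(n+1)$ for $n=0,\dots,l$. Then, for these $n$ and for $t\ge l$,
\begin{align}
|Z_l|^2+\int_{l-n}^l\big(|Z|^2+h*|Z|^2\big)ds&\le C\big(S+c'(n+1)\big),\label{path1}\\
\int_0^lh(t-s)|Z_s|^2ds&\le C(S+c')\,\bar h(t-l).\label{path2}
\end{align}
\end{lemma}

\begin{proof}
For $t\in[j-1,j]$, integration by parts on unit intervals gives $|Y_t|\le C\sum_{i=1}^je^{-\gamma(j-i)}\xi_i^{1/2}$. By Cauchy--Schwarz, Proposition \ref{apriori} and \eqref{weight},
\[
|Z_t|^2+(h*|Z|^2)(t)\le C\Big(1+\sum_{i=0}^jh(j-i)\xi_i\Big).
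\]
Sum over $l-n\le j\le l$. The coefficient of $\xi_{l-i}$ is at most $C\lambda_i$, where $\lambda_i=\sum_{j=0}^nh((i-n)_++j)$. This sequence is nonincreasing, with $\lambda_0\le C$ and $\sum_i\lambda_i\le C(n+1)$. Summation by parts gives $\sum_i\lambda_i\xi_{l-i}\le\lambda_0S+c'\sum_i\lambda_i$, which proves \eqref{path1}. A second summation by parts, using \eqref{path1} and the nonincreasing coefficients $h(t-l+i)$, proves \eqref{path2}.
\end{proof}

A \emph{history} is a path $\omega$ on $[0,l]$ that solves \eqref{second} with kernel $K$ or $\tilde K$ and some continuous noise. It is \emph{tame}, with constant $c'$, if the hypothesis of Lemma \ref{path} holds with $S=0$.

For $\zeta\in\R^{2d}$, let $\varphi[\zeta]=(\varphi^x,\varphi^v)$ be the continuous path that starts at $\zeta$, vanishes on $[1,\infty)$, and has $\varphi^v=\dot\varphi^x$ with $\varphi^x$ cubic on $[0,1]$. It is linear in $\zeta$. The \emph{future} of $Z$ after time $l$ is the path
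\[
y_t=Z_t-\varphi[Z_l](t-l),\qquad t\ge l .
\]
Conversely, $\omega\oplus y$ denotes $\omega$ followed by $y_t+\varphi[\omega_l](t-l)$. Let $\Pi_\omega$ and $\tilde\Pi_\omega$ be the laws of the future when $\omega$ is continued with the kernels $K$ and $\tilde K$, respectively.

Let $Z$ continue $\omega$ with kernel $K$, let $y$ be its future, and let $\tilde\omega$ be another history. After time $l$, the path $\hat Z=\tilde\omega\oplus y$ solves the equation with kernel $\tilde K$ and noise $B+\int_l^\cdot u\,dt$, where
\begin{equation}\label{drift}
\sigma u=\dot\varphi^v+\gamma\varphi^v+\nabla U(X+\varphi^x)-\nabla U(X)+\tilde K(\hat V-V)-\delta K\,V,\qquad\varphi=\varphi[\tilde\omega_l-\omega_l](\cdot-l).
\end{equation}
On bounded intervals $u$ is adapted and grows at most linearly in the running supremum of the noise. Girsanov's theorem therefore applies \cite[Corollary 3.5.16]{KS}. On $[l,l+\tau]$ it gives
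\[
\frac{d\tilde\Pi_{\tilde\omega}}{d\Pi_\omega}(y)=D:=\exp\Big(-\int_l^{l+\tau}u\cdot dB-\frac12\|u\|_{L^2}^2\Big).
\]
Writing $D^s$ as a stochastic exponential times $\exp(\frac{s^2-s}2\|u\|_{L^2}^2)$ shows that
\begin{equation}\label{Dmom}
\E\big[D^s\one\{\|u\|_{L^2}^2\le J\}\big]\le e^{|s^2-s|J/2}\qquad(s\in\R,\ J\ge0).
\end{equation}
If both histories are tame, or if $l=0$ and $|\omega_0-\tilde\omega_0|\le1$, then \eqref{schur} and Lemma \ref{path} give
\begin{equation}\label{D1}
|u_t|^2\le C\big(\one_{\{t\le l+1\}}+M^2\bar h(t-l)+|(\delta K\,V)(t)|^2\big),
\end{equation}
where $C$ depends on $c'$.

Let $q=p/(p-1)$. If both histories are continued with $K$, the last term in \eqref{D1} is absent. H\"older's inequality and \eqref{Dmom} then give the Harnack inequality
\begin{equation}\label{harnack}
\Pi_\omega(G)\le e^{C(1+A(\tau))}\,\Pi_{\omega'}(G^q)^{1/q}
\end{equation}
for tame $\omega,\omega'$ and every $G\ge0$ that depends only on $y|_{[l,l+\tau]}$.

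\subsection{A maximal coupling on long blocks}

Set
\[
r=\frac{2p}{2p-1}<q,\qquad\alpha=\min\Big(\frac a3,\frac1{10p}\Big),\qquad L_1=2+\gamma+L+N .
\]
Since $4p\alpha<1/2$, we can fix $c\ge1$ such that
\begin{equation}\label{cchoice}
\big\|e^{\alpha(\xi_1-c/2)}\big\|_{4p}\le e^{-L_1-2}.
\end{equation}
Define the reflected random walk $S_0=\xi_0$, $S_l=(S_{l-1}+\xi_l-c)_+$. The hypothesis of Lemma \ref{path} always holds with $S=S_l$ and $c'=c$. Define $\tilde\xi_i$ and $\tilde S_l$ in the same way for $\tilde Z$.

Let $T\ge4$ be an integer and $t_n=nT$. \emph{Until $T$ is chosen, no constant depends on it.} Given both paths up to $t_n$, sample their futures on $[t_n,t_{n+1}]$ from the maximal coupling of $\Pi_{Z|[0,t_n]}$ and $\tilde\Pi_{\tilde Z|[0,t_n]}$. Let $I_{n+1}$ be the indicator that these futures differ, and put $I_0=0$. If $I_{n+1}=0$, then $Z=\tilde Z$ on $[t_n+1,t_{n+1}]$.

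Let $\cG_n$ be generated by both paths up to $t_n$. Write $\E_n$ and $\|\cdot\|_{s,n}$ for the expectation and the $L^s$ norm given $\cG_n$. Given $\cG_n$, each path separately continues according to its own equation. By \eqref{cchoice}, one step of either walk increases the mean of $e^{4p\alpha S}$ to at most $1+e^{-4p}e^{4p\alpha S}$. Iterating, we find that $\Phi_n=e^{\alpha S_{t_n}}+e^{\alpha\tilde S_{t_n}}$ satisfies
\begin{equation}\label{lyap}
\|\Phi_n\|_{4p,j}\le3+e^{-(n-j)T}\Phi_j,\qquad j\le n .
\end{equation}

The discrepancy caused by block $j$ is bounded by the $\cG_j$-measurable function
\[
w_j=I_j\big(|Z|+|\tilde Z|\big)\one_{(t_{j-1},t_j]}+\big|\varphi[\tilde Z_{t_j}-Z_{t_j}](\cdot-t_j)\big|\one_{(t_j,t_j+1]} .
\]
We write $\|w_j\|$ for its $L^2(dt)$ norm. By \eqref{path1},
\begin{equation}\label{wbound}
\|w_0\|\le C|z-\tilde z|,\qquad\|w_j\|\le C\sqrt T\,I_j\Phi_j\quad(j\ge1).
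\end{equation}
Put $H_{nn}=1$. For $j<n$, let $H_{nj}$ be the $L^2$ norm of $\|K(t,s)\|+\|\tilde K(t,s)\|$ over $t\in[t_n,t_{n+1}]$ and $s\in[t_{j-1},t_j+1]\cap[0,\infty)$. Let $e_n$ be the sum of the $L^2(t_n,t_{n+1})$ norms of $\delta K\,V$ and $\delta K\,\tilde V$. Minkowski's inequality and Proposition \ref{apriori} give
\begin{equation}\label{ebound}
\|e_n\|_{4p}\le C\sqrt T\,\Phi_0\,\delta .
\end{equation}

Let $u_n$ and $D_n$ be the drift and the density on $[t_n,t_{n+1}]$. In \eqref{drift} we have $|\hat Z-Z|\le\sum_{j\le n}w_j$ a.e., and the terms containing $\varphi$ have norm at most $C\|w_n\|$. Hence
\begin{equation}\label{D2}
\|u_n\|_{L^2}\le C\Big(\sum_{j\le n}H_{nj}\|w_j\|+e_n\Big).
\end{equation}
The same bound holds with the roles of the two paths exchanged. For $m<m'$ define
\[
\chi_{mm'}=\max_{m<n\le m'}I_n,\qquad\eta_{mm'}=\sum_{n=m}^{m'-1}\Big(\sum_{j\le m}H_{nj}\|w_j\|+\|e_n\|_{4p,m}\Big).
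\]

\begin{lemma}\label{fail}
Let each of $G_1,G_2\ge0$ be measurable with respect to $\cG_m\vee\sigma(Z)$ or to $\cG_m\vee\sigma(\tilde Z)$, not necessarily the same one. Then
\[
\E_m[G_1G_2\,\chi_{mm'}]\le C\|G_1\|_{r,m}\|G_2\|_{4p,m}\min(1,\eta_{mm'}).
\]
\end{lemma}

\begin{proof}
Put $\lambda=1/r+1/(4p)=1-1/(4p)$. The bound with $1$ is H\"older's inequality.

Let $G\ge0$ be $\cG_m\vee\sigma(Z)$-measurable and $n\ge m$. Given $\cG_n$, the variable $\E_{n+1}G$ depends only on the next block of $Z$. By maximality of the coupling, $\E_n[GI_{n+1}]=\E_n[G(1-D_n)_+]$. Also $(1-D_n)_+\le\min(1,|\log D_n|)\le|\int u_n\cdot dB|+\|u_n\|_{L^2}$. On the event $\{I_{m+1}=\dots=I_n=0\}$ we have $w_j=0$ for $m<j\le n$. Decompose $\chi_{mm'}$ according to the first failure. H\"older's inequality, the Burkholder--Davis--Gundy inequality and \eqref{D2} then give
\[
\E_m[G\chi_{mm'}]=\sum_{n=m}^{m'-1}\E_m\big[G\,\one_{\{I_{m+1}=\dots=I_n=0\}}(1-D_n)_+\big]\le C\|G\|_{1/\lambda,m}\,\eta_{mm'} .
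\]
By symmetry this also holds for $\tilde Z$. Apply it to $G_1^{\lambda r}$ and to $G_2^{4p\lambda}$. Combine the two bounds by H\"older's inequality for the measure $\chi_{mm'}\,d\PP$, with the conjugate exponents $\lambda r$ and $4p\lambda$.
\end{proof}

We shall need to control failures conditionally on the whole path $\tilde Z$. For $\Theta\ge0$ set
\[
|\Theta|_*=\big\|\E[\Theta\mid\tilde Z]\big\|_p=\sup\big\{\E[G\Theta]:\ G=G(\tilde Z)\ge0,\ \|G\|_q\le1\big\}.
\]
For such $G$, the variable $\|G\|_{q,n}$ is again a function of $\tilde Z$, with the same $L^q$ norm. Therefore
\begin{equation}\label{star}
\text{if }\ \E_n[G\Theta]\le\|G\|_{q,n}\Theta'\ \text{ for all such }G,\ \text{ then }\ |\Theta|_*\le|\Theta'|_* .
\end{equation}
By H\"older's inequality one can always take $\Theta'=\|\Theta\|_{p,n}$.

\begin{proposition}\label{block}
Put $\Delta_0(t)=\Phi_0^2(\varrho(t)|z-\tilde z|+\delta)$. One can choose $T$, and $M_*$ in case (c), so that for all $n$ and all $m<m'$,
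\[
\PP(I_n=1)\le C\Delta_0(t_n),\qquad|\eta_{mm'}|_*\le C(m'-m)\Delta_0(t_m).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: recovery after a failure.}
Let $A_*=M^2A(\infty)$ in case (a) and $A_*=1$ in case (c). Our choices will ensure that $M^2A(T)\le A_*$. Put $d_n=\|e_n\|_{4p,n}$. On $\{\Phi_n\le12,\ d_n\le1\}$ both histories are tame, with a constant independent of $T$. By \eqref{D1}, the relative entropy of the two laws coupled in the next block is then $\frac12\E_n\|u_n\|_{L^2}^2\le C(1+A_*)$. The inequality $1-d_{\rm TV}\ge\frac12e^{-\rm KL}$ of \cite{BH} gives $\nu\in(0,\frac12]$, independent of $T$, with $\|I_{n+1}\|_{p,n}\le1-\nu$ on this event.

For $n\ge1$ let $\Psi_n=I_n(1+\nu\Phi_n/6)$, and put $\rho=1-\nu/2$. We claim that
\begin{equation}\label{harris}
\|\Psi_{n+1}\|_{p,n}\le\rho\Psi_n\qquad\text{on }\{I_n=1,\ d_n\le1\}.
\end{equation}
Write $x=\nu\Phi_n/6$. By \eqref{lyap}, the left side is at most $\|I_{n+1}\|_{p,n}+\nu/2+x/4$. If $\Phi_n\le12$, this is at most $\rho+x/4\le\rho(1+x)$. Otherwise $x>2\nu$, and it is at most $1+x/2\le\rho(1+x)$.

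\emph{Step 2: a renewal inequality.}
On $\{I_n=1,\ d_n>1\}$ we have $\|\Psi_{n+1}\|_{p,n}\le C\Phi_nd_n$. On $\{I_n=0\}$ we have $w_n=0$, and we use Lemma \ref{fail} with $G_2=e^{\alpha S_{t_{n+1}}}$ and with $G_2=e^{\alpha\tilde S_{t_{n+1}}}$. Together with \eqref{harris}, this gives, for $n\ge1$ and $G=G(\tilde Z)\ge0$,
\[
\E_n[G\Psi_{n+1}]\le\|G\|_{q,n}\Big(\rho\Psi_n+C\Phi_nd_n+C\sum_{j<n}\Phi_n\min(1,H_{nj}\|w_j\|)\Big).
\]
Let $\psi_n=|\Psi_n|_*$ for $n\ge1$ and $\psi_0=\Phi_0|z-\tilde z|$. For $1\le j<n$, \eqref{lyap} and \eqref{wbound} give
\[
\big\|\Phi_n\min(1,H_{nj}\|w_j\|)\big\|_{p,j}\le3H_{nj}\|w_j\|+e^{-(n-j)T}I_j\Phi_j\le C\big(\sqrt TH_{nj}+e^{-(n-j)T}\big)\Psi_j .
\]
For $j=0$ the left side is at most $CH_{n0}\psi_0$. Also $\|\Phi_nd_n\|_p\le C\sqrt T\Phi_0^2\delta$ by \eqref{ebound}. Hence \eqref{star} yields
\begin{equation}\label{rec}
\psi_{n+1}\le\rho\psi_n+C\sum_{j<n}\big(\sqrt TH_{nj}+e^{-(n-j)T}\big)\psi_j+C\sqrt T\Phi_0^2\delta,\qquad n\ge1 .
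\end{equation}
Lemma \ref{fail} also gives $\psi_1\le C(\psi_0+\sqrt T\Phi_0^2\delta)$.

\emph{Step 3: choice of $T$.}
Put $\varepsilon_T=M^2T\bar h(T/4)+e^{-T}$. In the region defining $H_{nj}$ we have $t-s\ge(n-j)T-1$, and each $s$ belongs to at most two of these regions. Since $h$ is nonincreasing,
\begin{equation}\label{Hsum}
\sum_{j<n}\frac{H_{nj}^2}{h((n-j)T-1)}\le8M^2T,\qquad\sum_{i\ge1}h(iT-1)\le\frac2T\,\bar h(T/4).
\end{equation}
Square \eqref{rec}, using $(\rho x+b)^2\le\rho x^2+b^2/(1-\rho)$ and Cauchy--Schwarz. We get
\begin{equation}\label{rec2}
\psi_{n+1}^2\le\rho\psi_n^2+C\sum_{j<n}\Big(M^2T^2h((n-j)T-1)+e^{-(n-j)T}\Big)\psi_j^2+CT\Phi_0^4\delta^2 .
\end{equation}
The coefficients of the $\psi_j^2$ add up to at most $\rho+C\varepsilon_T$. If $\varrho=k$, we use \eqref{rec} directly, with $\sqrt TH_{nj}\le3T^{3/2}k((n-j)T-1)$. These bounds add up to at most $6\sqrt T\int_{T/4}^\infty k\le6\sqrt{\varepsilon_T}$, by \eqref{env} and Cauchy--Schwarz.

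So for either rate the total is less than one once $\varepsilon_T$ is small. In case (a), $T\bar h(T/4)\le4\int_{T/4}^\infty t\,h(t)\,dt\to0$, and we take $T$ large. In case (c) we first make $e^{-T}$ small. We then choose $M_*$ so that $\varepsilon_T$ is small and $M_*^2A(T)\le1$.

From now on constants may depend on $T$. Apply Lemma \ref{renewal}, with a measure carried by the multiples of $T$, to $t\mapsto\psi_{\lfloor t/T\rfloor}^2$ and the weight $h$, or to $t\mapsto\psi_{\lfloor t/T\rfloor}$ and the weight $k$. This gives $\PP(I_n=1)\le\psi_n\le C\Delta_0(t_n)$. By \eqref{Hsum} or \eqref{env}, together with \eqref{weight}, we also get $\sum_{j\le n}H_{nj}\psi_j\le C\Delta_0(t_n)$. The bound on $\eta_{mm'}$ now follows from \eqref{wbound} and \eqref{ebound}.
\end{proof}

\subsection{From rare discrepancies to a gradient estimate}

Let $\cT\subset[0,\infty)$ be finite and $F(Z)=f((Z_t)_{t\in\cT})$, where $f$ is bounded and $C^1$ with bounded gradient. Write $\nabla_tF$ for the gradient in the variable $Z_t$. Let $P_n$ be the law of the solution that starts at $\tilde z$ and uses the kernel $\tilde K$ up to time $t_n$ and $K$ afterwards. We write $C_\cT$ for constants of the form $Ce^{CA(1+\diam\cT)}$.

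\begin{proposition}\label{grad}
There is a constant $\delta_*\in(0,1]$ such that, if $|z-\tilde z|\le1$ and $\nn{\delta K}_h\le\delta_*$, then
\[
\big|\E F(\tilde Z)-\E F(Z+\varphi[\tilde z-z])\big|\le C_\cT\,\Phi_0\sum_{t\in\cT}\Delta_0(t)\sup_n\|\nabla_tF\|_{L^q(P_n)} .
\]
\end{proposition}

\begin{proof}
We work with the block coupling. Let $Z^{(n)}=\tilde Z|_{[0,t_n]}\oplus y^{(n)}$, where $y^{(n)}$ is the future of $Z$ after $t_n$. Then $Z^{(0)}=Z+\varphi[\tilde z-z]$, and $F(Z^{(n)})=F(\tilde Z)$ for large $n$. If $I_{n+1}=0$, then $Z^{(n+1)}=Z^{(n)}$.

\emph{Step 1: cuts.}
Call $m$ a \emph{cut} if $m=0$ or $S_{t_m}+\tilde S_{t_m}\le2cT$. If $j$ is not a cut, one of the two walks exceeds $cT$ at time $t_j$, so it is not reflected during the next block. Hence, if $m$ is a cut and there is no cut strictly between $m$ and $m'$,
\[
0\le S_{t_m}+\tilde S_{t_m}+cT+\sum_{t_m<i\le t_{m'}}(\xi_i+\tilde\xi_i-c).
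\]
Put $\ell=t_{m'}-t_m$ and $\Xi=\exp\big(\alpha\sum_{t_m<i\le t_{m'}}(\xi_i-c/2)\big)$, and define $\tilde\Xi$ likewise. Multiplying by $\alpha/2$ and exponentiating gives the first inequality below, on this event. The second follows from \eqref{cchoice}.
\begin{equation}\label{gap}
1\le C\Phi_0(\Xi+\tilde\Xi),\qquad\|\Xi\|_{4p,m}=\|\tilde\Xi\|_{4p,m}\le e^{-(L_1+2)\ell}.
\end{equation}
In particular there are almost surely infinitely many cuts. Let $E_{mm'}$ be the event that $m<m'$ are consecutive cuts. Then
\begin{equation}\label{tele}
F(\tilde Z)-F(Z^{(0)})=\sum_{m<m'}\one_{E_{mm'}}\chi_{mm'}\big(F(Z^{(m')})-F(Z^{(m)})\big).
\end{equation}
Fix $m<m'$. The paths $Z^{(m)}$ and $Z^{(m')}$ differ only on $(t_m,t_{m'}+1)$, so we may assume that $\cT'=\cT\cap(t_m,t_{m'}+1)$ is nonempty.

\emph{Step 2: the two paths as functions of the noise.}
Let $\W$ be Wiener measure on paths $b$ on $[t_m,t_{m'}]$ that start at $0$. Let $\omega[b]$ be the history that continues $\tilde Z|_{[0,t_m]}$ with kernel $\tilde K$ and noise $b$. With $y=y^{(m')}$,
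\[
Z^{(m)}=\omega[b_1]\oplus y,\qquad Z^{(m')}=\omega[b_2]\oplus y,\qquad b_1=B-B_{t_m}+\int_{t_m}^\cdot u\,dt,\qquad b_2=\tilde B-\tilde B_{t_m},
\]
where $u$ is given by \eqref{drift} with $l=t_m$. The event $E'=\{m\text{ is a cut},\ S_{t_{m'}}\le2cT\}$ contains $E_{mm'}$ and belongs to $\cG_m\vee\sigma(Z)$. On $E'$, the bounds \eqref{D1}, \eqref{schur} and \eqref{path1} give
\begin{equation}\label{ucost}
\int_{t_{m'}-i}^{t_{m'}}|u|^2dt\le Ci\quad(i=1,\dots,\ell),\qquad\int_{t_m}^{t_{m'}}|u|^2dt\le C\big(1+A(\ell)+\delta_*^2\ell\big).
\end{equation}
Let $D$ be the Girsanov density of $u$ on $[t_m,t_{m'}]$. Given $\cG_m$, the path $b_2$ has law $\W$, and $b_1$ has law $\W$ under $D\,d\PP$. For $G\ge0$, H\"older's inequality gives
\[
\E_m\big[G(b_1)^r\one_{E'}\big]\le\|G\|_{L^q(\W)}^r\,\E_m\big[D^{-r/(q-r)}\one_{E'}\big]^{1-r/q}.
\]
Since $A(\ell)=o(\ell)$, \eqref{Dmom} and \eqref{ucost} show that, for $\delta_*$ small enough,
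\begin{equation}\label{change}
\|G(b_1)\one_{E'}\|_{r,m}+\|G(b_2)\|_{r,m}\le Ce^{\ell}\|G\|_{L^q(\W)} .
\end{equation}

\emph{Step 3: rotation of the noise.}
Let $\mathcal B$ be the set of $b$ with $\xi_{t_{m'}-i}(b)+\dots+\xi_{t_{m'}}(b)\le c'(i+1)$ for $0\le i<\ell$. Take the constant $c'$ so large that $b_1,b_2\in\mathcal B$ on $E_{mm'}$, which is possible by \eqref{ucost}, and that $c'\ge2\E\xi_1$. The maximal ergodic inequality gives $\W(\mathcal B)\ge1-\E\xi_1/c'\ge\frac12$.

For two noises put $b^\vartheta=b\cos\vartheta+b'\sin\vartheta$, and define
\[
\Gamma_t(b)=\Big(\int|\nabla_tF(\omega[b]\oplus y')|^q\,\Pi_{\omega[b]}(dy')\Big)^{1/q},\qquad
G(b)=\sum_{t\in\cT'}\int\!\!\int_0^{\pi/2}\Gamma_t(b^\vartheta)\,d\vartheta\,\W(db').
\]
The variable $g_t=\|\Gamma_t\|_{L^q(\W)}$ is a function of $\tilde Z|_{[0,t_m]}$, and $\|g_t\|_q=\|\nabla_tF\|_{L^q(P_{m'})}$. Since $b^\vartheta$ has law $\W$ under $\W\otimes\W$, we have $\|G\|_{L^q(\W)}\le\frac\pi2\sum_{t\in\cT'}g_t$.

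Suppose that $E_{mm'}$ holds and $b,b'\in\mathcal B$. Since $\xi_i(b^\vartheta)\le\xi_i(b)+\xi_i(b')$ and $m'$ is a cut, the histories $\omega[b^\vartheta]$ and $Z|_{[0,t_{m'}]}$ are all tame with a fixed constant. Moreover $\sup(|b|+|b'|)\le C\ell$. By Gr\"onwall's inequality and \eqref{schur}, the map $\vartheta\mapsto\omega[b^\vartheta]$ is therefore $Ce^{L_1\ell}$-Lipschitz in the supremum norm. Thus
\[
\big|F(\omega[b]\oplus y)-F(\omega[b']\oplus y)\big|\le Ce^{L_1\ell}\sum_{t\in\cT'}\int_0^{\pi/2}\big|\nabla_tF(\omega[b^\vartheta]\oplus y)\big|\,d\vartheta .
\]
Given $\cG_{m'}$, the future $y$ has law $\Pi_{Z|[0,t_{m'}]}$. Integrate over $y$, using \eqref{harnack} with $\omega'=\omega[b^\vartheta]$ and $\tau=1+\diam\cT$. Then average over $b'\in\mathcal B$. Taking $b=b_1$ and $b=b_2$, the triangle inequality gives
\[
\E_{m'}\big|F(Z^{(m')})-F(Z^{(m)})\big|\le C_\cT e^{L_1\ell}\big(G(b_1)+G(b_2)\big)\qquad\text{on }E_{mm'} .
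\]

\emph{Step 4: summation.}
Both $E_{mm'}$ and $\chi_{mm'}$ are $\cG_{m'}$-measurable. By \eqref{gap}, the mean absolute value of the $(m,m')$ term of \eqref{tele} is at most
\[
C_\cT\Phi_0e^{L_1\ell}\,\E\Big[\chi_{mm'}\big(G(b_1)\one_{E'}+G(b_2)\big)(\Xi+\tilde\Xi)\Big]\le C_\cT\Phi_0e^{-\ell}\sum_{t\in\cT'}\E[\eta_{mm'}g_t].
\]
Here we applied Lemma \ref{fail} to each of the four products, and then used \eqref{gap} and \eqref{change}. Since $g_t$ is a function of $\tilde Z$, Proposition \ref{block} and \eqref{weight} give
\[
\E[\eta_{mm'}g_t]\le|\eta_{mm'}|_*\|g_t\|_q\le C\ell e^{\ell/2}\Delta_0(t)\|\nabla_tF\|_{L^q(P_{m'})},\qquad t\in\cT' .
\]
For given $t$ and $\ell$, at most $\ell+2$ pairs $(m,m')$ have $t\in(t_m,t_{m'}+1)$. The sum over $\ell$ converges, which proves the proposition.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\emph{Total variation.}
Let $t\ge1$ and $t\in(t_n,t_{n+1}]$. In the block coupling, $Z_t=\tilde Z_t$ whenever $I_n=I_{n+1}=0$. The bound follows from Proposition \ref{block} and \eqref{weight}.

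\emph{Interpolation of the data.}
For $\theta\in[0,1]$, let $Z^\theta$ be the solution with kernel $K-\theta\,\delta K$ and initial point $z+\theta(\tilde z-z)$. By convexity, these kernels satisfy the same hypotheses as $K$ and $\tilde K$. With a common noise, Gr\"onwall's inequality shows that $Z^\theta$ is Lipschitz in $\theta$ on bounded time intervals, with an integrable constant.

Apply Proposition \ref{grad} to the pair $(Z^\theta,Z^{\theta'})$ and let $\theta'\to\theta$. By Gr\"onwall's inequality again, $\|\nabla_tF\|_{L^q(P_n)}\to\|\nabla_tF(Z^\theta)\|_q$ uniformly in $n$. The shift $\varphi$ has size at most $C|\theta'-\theta||z-\tilde z|$ and vanishes for $t\ge1$. Since $3\alpha\le a$, we obtain for every $\theta$
\begin{equation}\label{deriv}
\limsup_{\theta'\to\theta}\frac{|\E F(Z^{\theta'})-\E F(Z^\theta)|}{|\theta'-\theta|}\le C_\cT\sum_{t\in\cT}\Delta(t)\|\nabla_tF(Z^\theta)\|_q .
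\end{equation}
For $\cT\subset\cJ$ we have $C_\cT\le C$, because $A$ is bounded in case (a) and $\diam\cT\le1$ in case (c).

\emph{Construction of the coupling.}
Fix a finite $\cT\subset\cJ$. Let $\mu_\theta$ be the law of $(Z^\theta_t)_{t\in\cT}$, and put $\mu=\mu_\theta\,d\theta$. For $\zeta\in C_c^\infty((0,1)\times(\R^{2d})^\cT)$, the function $\theta\mapsto\int\zeta(\theta,\cdot)\,d\mu_\theta$ is Lipschitz with compact support, so its derivative integrates to zero. With \eqref{deriv} and Jensen's inequality, this gives
\[
\Big|\int\partial_\theta\zeta\,d\mu\Big|\le C\sum_{t\in\cT}\Delta(t)\|\nabla_t\zeta\|_{L^q(\mu)} .
\]
By the Hahn--Banach theorem there is a vector field $v=(v_t)_{t\in\cT}$ such that $\|v_t\|_{L^p(\mu)}\le C\Delta(t)$ for each $t$, and $\partial_\theta\mu_\theta+\operatorname{div}(v\mu_\theta)=0$ in the sense of distributions.

We now use the superposition principle \cite[Theorem 8.2.1]{AGS}. It states that a weakly continuous family of probability measures solving this equation, with $v\in L^p(\mu)$ and $p>1$, is the family of marginals of a random absolutely continuous curve $x(\theta)$ with $x'(\theta)=v(\theta,x(\theta))$ a.e. The endpoints of this curve couple $\mu_0$ and $\mu_1$, and
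\[
\|x_t(1)-x_t(0)\|_p\le\|v_t\|_{L^p(\mu)}\le C\Delta(t),\qquad t\in\cT .
\]
Sample the rest of each path from its conditional law. This gives a coupling of $Z$ and $\tilde Z$ that satisfies \eqref{mainbound} on $\cT$.

Let $\cT$ increase to a countable dense subset of $\cJ$. The couplings of two fixed laws on $C([0,\infty);\R^{2d})$ form a weakly compact set. By lower semicontinuity, any limit point satisfies \eqref{mainbound} on the dense subset. Continuity of paths and Fatou's lemma extend the bound to $\cJ$. This proves cases (a) and (c).

\emph{Case (b).}
We estimate one term of \eqref{drift} differently. With $x=\hat X-X$, integration by parts gives
\[
\tilde K(\hat V-V)(t)=\tilde K(t,t)x_t-\tilde K(t,0)x_0-\int_0^t\partial_s\tilde K(t,s)\,x_s\,ds .
\]
For $t\ge l$ the first term is at most $k(0)|\varphi|$, like the other terms containing $\varphi$. The second is at most $k(t)|z-\tilde z|$. For the third, $\nn{\partial_s\tilde K}_{h_1}\le M$ with $h_1(t)=h(t)/(1+t)^2$. The bound \eqref{path2} holds for $h_1$, because its derivation from \eqref{path1} uses only monotonicity and $h_1(t)\le Ch_1(t+1)$. The same statements hold for $K$.

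Consequently \eqref{D1} holds with $\bar h_1$ in place of $\bar h$ and with the additional term $k(t)^2|z-\tilde z|^2$. So $A$ is replaced throughout by the bounded function $\int_0^\tau\bar h_1$. In Proposition \ref{grad} we have $|z-\tilde z|\le1$, so the additional term is bounded and integrable, and \eqref{harnack} and \eqref{ucost} remain valid there.

Likewise \eqref{D2} holds if we define $H_{nj}$ from $\partial_sK,\partial_s\tilde K$ and add $\sqrt T\,k(t_n)|z-\tilde z|$ to $e_n$. The condition $d_n\le1$ in Step 1 of Proposition \ref{block} then controls the additional term. In \eqref{ebound} and \eqref{rec}, $\delta$ is replaced by $\delta+k(t_n)|z-\tilde z|$, which Lemma \ref{renewal} allows. Finally $H_{nj}\le3k((n-j)T-1)$ for $j<n$, and
\[
3\sqrt T\sum_{i\ge1}k(iT-1)\le6T^{-1/2}\|k\|_1\longrightarrow0 .
\]
So Proposition \ref{block} holds for large $T$, and the rest of the proof is that of case (a).\qed

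\section{Examples}\label{secex}

\begin{example}[Power laws of any amplitude]
Let $K(t,s)=\Theta(t)^\top\Theta(s)(1+t-s)^{-\beta}$, where $\Theta$ is any bounded measurable matrix function. The power law is a positive mixture of decaying exponentials, so $K$ is of positive type and $\gamma_0=\gamma$. If $\beta>3/2$, then $K$ falls under case (a) with $h(t)=(1+t)^{-\nu}$ and $2<\nu<2\beta-1$. If $\Theta$ is constant, it falls under case (b) for every $\beta>1$, with $h(t)=(1+t)^{-\beta}$. In both cases $k(t)=C(1+t)^{-\beta}$. For $\tilde K$ in the same class and bounded initial points, Theorem \ref{main} gives
\[
\E|Z_t-\tilde Z_t|^2\le C\big((1+t)^{-2\beta}|z-\tilde z|^2+\delta^2\big),\qquad t\ge0 .
\]
For $\beta>3/2$ this includes the truncation $\tilde K=K\one_{\{t-s\le\tau\}}$, which satisfies Assumption \ref{asK} with $\gamma_0=\gamma/2$ when $\tau$ is large. For equal initial points its error is $O(\tau^{1-\beta})$, uniformly in time.
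\end{example}

\begin{example}[Both orders are optimal]
Let $d=1$ and $U(x)=x^2/2$. First take $K=\tilde K=k(t-s)$ with $k(t)=(1+t)^{-\beta}$, $\beta>1$, and $z-\tilde z=(1,0)$. Under any coupling, $x=\E(X-\tilde X)$ solves $x''+\gamma x'+x+k*x'=0$. Suppose that $|x|+|x'|=o(k)$. Splitting the convolution at $t/2$ shows that $(k*x')(t)/k(t)\to\int_0^\infty x'=-1$. Integrating the equation over $[t,t+1]$ then gives $k(t)=o(k(t))$, a contradiction. So no coupling has a transient of order $o(k)$.

Next take $K=0$ and $\tilde K(t,s)=\delta e^{-(t-s)}$, and put $w_t=\int_0^te^{-(t-s)}\tilde V_s\,ds$. For small $\delta\ge0$, the process $(\tilde X,\tilde V,w)$ is a stable linear diffusion. In its stationary state, It\^o's formula for $\tilde X^2+\tilde V^2+\delta w^2$ gives $\gamma\E\tilde V^2=\sigma^2/2-\delta\,\E w^2$. As $\delta\to0$, $\E w^2$ has a positive limit. Hence $\liminf_{t\to\infty}\|V_t-\tilde V_t\|_2\ge\delta/C$ under every coupling.
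\end{example}

\begin{example}[Synchronized noise fails]
Let $d=1$, $K=\tilde K=0$ and $\sigma\ne0$. Take a potential satisfying Assumption \ref{asU} that equals $-x^2/2$ on $[-\ell,\ell]$. Let $\lambda>0$ solve $\lambda^2+\gamma\lambda=1$, and let $z=0$. While $|X|\le\ell$, the variable $\zeta=V+(\gamma+\lambda)X$ solves $d\zeta=\lambda\zeta\,dt+\sigma\,dB$. Since $X'=\zeta-(\gamma+\lambda)X$, the event $E_t=\{\sup_{s\le t}|\zeta_s|\le(\gamma+\lambda)\ell/2\}$ forces $|X|\le\ell/2$ on $[0,t]$.

The law of this linear equation has density $\exp(\lambda\zeta_t^2/\sigma^2-\lambda t)\ge e^{-\lambda t}$ with respect to the law with drift $-\lambda\zeta$. Under the latter, for large $\ell$, the Markov property on unit intervals gives $E_t$ probability at least $e^{-\lambda(t+1)/2}$. Now let $B=\tilde B$ and $\tilde z=\varepsilon(1,\lambda)$ with $0<\varepsilon e^{\lambda t}\le\ell/2$. On $E_t$ we have $\tilde Z_t-Z_t=e^{\lambda t}\tilde z$, so
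\[
\E|Z_t-\tilde Z_t|^2\ge e^{\lambda(t-1)/2}|z-\tilde z|^2 .
\]
Thus, at every friction, Theorem \ref{main} would be false if the noise had to be synchronized.
\end{example}

\section{Conclusion}

For nondegenerate white noise, a time-uniform trajectory error proportional to the kernel error requires neither convexity, nor large friction, nor weak memory. Dissipation and a decay condition suffice, provided that the coupling of the noises may be chosen. We do not know whether the first-moment condition is necessary for large rough kernels, or whether the coupling in case (c) can be chosen once for the whole half-line. The dependence of the constants on dimension, friction and barrier height also remains to be determined.

\end{document}
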